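# Optimal decentralized event-triggered consensus of identical integrators with shared resets is a convex problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Designing decentralized event triggers is a team problem with nonclassical information, so one usually fixes a triggering rule or settles for person-by-person optimality. In this paper, we solve such a problem globally. We consider identical single integrators with independent Wiener noise whose controllers may all read their own state whenever any agent triggers. Performance is the long-term average of a convex, even cost that treats the agents alike and satisfies mild growth conditions. Examples are the quadratic deviation from consensus and the largest disagreement. We show that arbitrary local triggering rules are dominated by one common time-varying threshold with the same inter-event time distribution, and that the resulting cost is convex in this distribution. The joint design of triggers and controllers at a given rate is thus a convex program for every number of agents. A common threshold without a deadline is globally optimal as soon as no single agent can improve on it. For the quadratic measure on a complete graph, the program has a unique solution, and we also determine the optimum when only groups of equal size share their triggering instants. Merging such groups strictly improves the optimal performance and strictly reduces the advantage over periodic control.

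## 1 Introduction

Event-triggered control (ETC) transmits when a condition on the state is met, whereas time-triggered control (TTC) follows a clock. For one noisy integrator, a level-triggering rule attains a third of the periodic cost at the same average rate [4]. Optimal rules are also available for multidimensional integrators if one sensor sees the entire state [10]. For a single sensor with a scalar source, rearrangement arguments show that symmetric thresholds remain optimal when the receiver is designed jointly with the trigger [9,12,15].

For multi-agent systems, attention has centered on *consistency*, i.e., on whether a given rule performs at least as well as TTC at the same rate. Level-triggering is consistent in the consensus problem of [1], but it is inconsistent for large networks in that of [14]. Meister, Antunes, and Allgöwer [13] traced the discrepancy to the information used by the local controllers. With broadcast information only, the agents decouple and the ratio 1/3 reappears. If each controller also reads its own state at every triggering instant, one event resets the whole network. Performance then improves, but level-triggering eventually loses to TTC. These results optimize the controller for a given symmetric rule. They leave open which rule is best, and hence what either kind of information is worth.

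Optimizing the rules is hard because each agent's decision ends the inter-event interval for all others, and its silence carries information. In related decentralized stopping problems, dynamic programming yields coupled conditions for person-by-person optimality [20]. Identical agents may need different rules [21], and symmetric sources may call for asymmetric thresholds [22]. Tractable results are typically obtained by imposing a common threshold [23] or by assuming that the team problem is convex [18].

We prove that the consensus problem of [13] is convex once it is parametrized by the distribution of the inter-event time. For identical single integrators with network-wide resets and the convex costs of Assumption 2, our main contributions are: (a) One common time-varying threshold dominates arbitrary local rules with the same inter-event time distribution, at every time since the last event. (b) The optimum over all decentralized triggers and controllers, including asymmetric, randomized, and history-dependent ones, is attained and is the value of a convex program. (c) Among common thresholds without a deadline, person-by-person optimality is equivalent to global optimality.

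For the quadratic measure on the complete graph, we obtain two further results: (d) We determine the optimal cost in a family of information scenarios whose end points are the two scenarios of [13], and show that it depends strictly monotonically on the information. (e) We approximate the optimal cost ratio by a finite convex program whose size is independent of the number of agents.

The main technical contribution is Lemma 5, which states that the quantiles of a silent agent's error are convex in the logarithm of its survival function. To our knowledge, this property is new. Its proof combines the recursion known from the inverse first-passage problem [2,8,11] with the propagation of log-concavity by heat kernels, an idea from [6]. Optimal stopping of a single process under a prescribed distribution is studied in [5].

Section 2 formulates the problem, and Section 3 derives the optimal schemes. Section 4 compares them with TTC and relates the information scenarios. Section 5 treats their computation, and Section 6 concludes.

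*Notation:* The Laplacian of the complete graph is $L=nI_n-1_n1_n^\top$, and $|\cdot|$ is the Euclidean norm. We write $\mathbb E[X;A]:=\mathbb E[X\mathbb 1_A]$. The centered Gaussian density with variance $h$ is $\varphi_h$, and $g^*$ is the symmetric decreasing rearrangement of a function $g\ge0$ on $\mathbb R$. The letter $w$ denotes a standard Wiener process, scalar or with components $w_1,\dots,w_n$.

**Definition 1 (Survival function, threshold)** *A* survival function *is a nonincreasing, right-continuous $S:[0,\infty)\to[0,1]$ with $S(0)=1$. A* threshold *is a lower semicontinuous $b:(0,\infty)\to[0,\infty]$ for which*

$$\tau_b(w):=\inf\{t>0 : |w(t)|\ge b(t)\}$$

*is almost surely positive. Its survival function is $t\mapsto\mathbb P(\tau_b>t)$.*

Besides standard stochastic calculus, we use three published results.

* **Anulova's theorem** [2]. Every survival function with $S(\infty)=0$ is the survival function of a threshold.
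* **The rearrangement inequality** [7]. For integrable $g_j\ge0$ on $\mathbb R$ and vectors $a_j\in\mathbb R^n$, we have $\int\prod_j g_j(a_j^\top x)\,\mathrm dx\le\int\prod_j g_j^*(a_j^\top x)\,\mathrm dx$.
* **The Prékopa–Leindler inequality** [16]. Let $\alpha_j>0$ sum to one, and let $g,g_j\ge0$ be measurable on $\mathbb R$. If $g(\sum_j\alpha_jy_j)\ge\prod_jg_j(y_j)^{\alpha_j}$ for all $y_j$, then $\int g\ge\prod_j(\int g_j)^{\alpha_j}$.

## 2 Problem formulation

This section specifies the agents, the admissible schemes, and the information available to them.

### *2.1 Setup*

We consider $n$ agents

$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,\tag{1}$$

with independent standard Wiener processes $v_i$ and delay-free all-to-all communication. Impulsive inputs are allowed, so we write $x=U+v$ with the integrated input $U$. The cost and the average triggering rate are

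$$J:=\limsup_{M\to\infty}\frac1M\mathbb E\int_0^Mf(x(t))\,\mathrm dt,\qquad\limsup_{M\to\infty}\frac{\mathbb E[N(M)]}{M},\tag{2}$$

where $N(M)$ counts the events in $(0,M]$. Averaging $f$ over signs gives

$$\tilde f(y):=2^{-n}\sum_{\epsilon\in\{-1,1\}^n}f(\epsilon_1y_1,\dots,\epsilon_ny_n).$$

The following assumption holds throughout.

**Assumption 2** *The function $f:\mathbb R^n\to[0,\infty)$ is convex with $f(-x)=f(x)$ and $f(0)=0$. It grows at most polynomially and does not vanish on any neighborhood of the origin. Moreover, $\tilde f$ is invariant under a group $\Gamma$ of permutations that acts transitively on the agents.*

For $n\ge2$, this covers the measure $x^\top Lx$ of [13], for which $\tilde f(y)=(n-1)|y|^2$. It also covers $\sum_{i<j}|x_i-x_j|^p$ with $p\ge1$, the largest disagreement $\max_ix_i-\min_ix_i$, and the Laplacian cost of any connected regular graph. We will also use $f(x)=|x|^2$.

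Following [3], we call a scheme *consistent* if its cost is at most that of the best periodic scheme with the same rate. We call it *strictly consistent* if its cost is smaller.

### *2.2 Triggering instants*

The triggering instants $0=t_0<t_1<\dots$ have no finite accumulation point. At $t_k$, a record $\mathcal H_k$ is available. It contains a random seed $\xi$ independent of $v$, the instants so far, their initiators, and the state information specified in Section 2.3.

**Definition 3 (Decentralized scheme)** *After $t_k$, each agent $i$ proposes a time $\tau_i^k>t_k$. This time is a measurable function of $\mathcal H_k$ and $v_i$, and it is a stopping time of $v_i$ for each value of $\mathcal H_k$. The next instant is $t_{k+1}=\min_i\tau_i^k$. On $[t_k,t_{k+1})$, the input $U(t)$ is a measurable function of $\mathcal H_k$ and $t$.*

Since $U_i$ is known, observing $v_i$ is the same as observing $x_i$. No symmetry or stationarity is required, and the controllers may act on the absence of events.

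### *2.3 Information scenarios*

Let $m$ divide $n$, and partition the agents into groups of size $m$. In *scenario $m$*, a group has an event whenever at least one member triggers, and $N(M)$ adds up the events of all groups. The record contains each agent's path up to the latest event of its group. There are two extreme cases.

(1) For $m=1$, the controllers use only broadcast information. This is the first scenario of [13].

(2) For $m=n$, each controller reads its own state at every triggering instant. This includes the second scenario of [13].

Giving the whole record to every agent only strengthens our lower bounds. The schemes that attain them need much less. For $m=n$, the *common-threshold scheme* with threshold $b$ resets all agents to the origin at each $t_k$, and agent $i$ triggers when

$$|x_i(t)-x_i(t_k)|\ge b(t-t_k).\tag{3}$$

If $f$ depends only on differences of states, any common consensus point can replace the origin, as in [13]. Level-triggering corresponds to constant $b$. Time-varying thresholds also arise in single-loop sampling on finite horizons [17].

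## 3 Optimal triggering rules

In this section, we solve the design problem for $m=n$. Section 4.2 reduces the other scenarios to this one for the quadratic measure.

### *3.1 The error of a silent agent*

For $r,y>0$, let $p_h(r,y):=\varphi_h(r-y)-\varphi_h(r+y)$. This is the transition density of a Wiener process killed at zero. Given a survival function $S$ and a partition $\Pi=\{0=s_0<\dots<s_\ell=t\}$, define

$$F_0(r):=S(0),\qquad F_k(r):=\min\Big\{S(s_k),\int_0^\infty p_{s_k-s_{k-1}}(r,y)F_{k-1}(y)\,\mathrm dy\Big\}.\tag{4}$$

We set $F^\Pi[S]:=F_\ell$ and $F_t[S]:=\inf_\Pi F^\Pi[S]$.

**Lemma 4** *Let $\tau$ be a stopping time of a scalar $w$ with survival function $S$, and let $t,r>0$. Then*

$$\mathbb P(w(t)\in A,\ \tau>t)\le F_t[S](r)$$

*for every Borel set $A$ of Lebesgue measure $2r$. Equality holds if $\tau=\tau_b$ and $A=[-r,r]$.*

This lemma combines the rearrangement argument of [9] with a two-sided version of the representation in [8]; see also [11]. Appendix A gives a direct proof.

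For $S(t)>0$, define the quantile function

$$q_t[S](\eta):=\inf\{r>0 : F_t[S](r)\ge\eta S(t)\},\qquad\eta\in(0,1).$$

It depends only on $S|_{[0,t]}$. By Anulova's theorem, some threshold $b$ has this survival function on $[0,t]$. By Lemma 4, $q_t[S]$ is the quantile function of $|w(t)|$ given $\tau_b>t$. This conditional law has a density.

**Lemma 5** *Let $S$ and finitely many $S_j$ be survival functions that are positive at $t>0$, and let $\alpha_j>0$ sum to one. If*

$$\frac{S(s)}{S(t)}\ge\prod_j\Big(\frac{S_j(s)}{S_j(t)}\Big)^{\alpha_j}\quad\text{for all }s\in[0,t],\tag{5}$$

*then $q_t[S]\le\sum_j\alpha_j\,q_t[S_j]$.*

**PROOF.** Firstly, $p_h(r,y)=\varphi_h(r-y)(1-e^{-2ry/h})$ is jointly log-concave on $(0,\infty)^2$. Indeed, $a\mapsto\log(1-\exp(-e^a))$ has the positive, decreasing derivative $e^a/(\exp(e^a)-1)$, and $a=\log(2ry/h)$ is concave in $(r,y)$.

Secondly, fix $\Pi$ and put $C_k:=F_k/S(t)$. These functions obey (4) with $S(s_k)/S(t)$ in place of $S(s_k)$. Define $C_k^j$ from $S_j$ in the same way. We claim that

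$$C_k\Big(\sum_j\alpha_jr_j\Big)\ge\prod_jC_k^j(r_j)^{\alpha_j}\quad\text{for all }r_j>0.$$

For $k=0$, this is (5). Suppose it holds for $k-1$, and let $r=\sum_j\alpha_jr_j$ and $h=s_k-s_{k-1}$. By log-concavity of $p_h$, the functions

$$g(y)=p_h(r,y)C_{k-1}(y),\qquad g_j(y)=p_h(r_j,y)C_{k-1}^j(y),$$

extended by zero to $y\le0$, satisfy the hypothesis of the Prékopa–Leindler inequality. Hence the integrals in (4) obey the claimed inequality. The first arguments of the minima obey it by (5), and therefore so do the minima.

Finally, choose $r_j=q_t[S_j](\eta)$. Then $C_\ell^j(r_j)\ge\eta$, so $C_\ell(\sum_j\alpha_jr_j)\ge\eta$. Taking the infimum over $\Pi$ proves the lemma. ∎

In particular, comparison with the constant survival function gives $q_t[S]\le q_t[1]$, the quantile function of $|w(t)|$. The next lemma will provide strict inequalities.

**Lemma 6** *Let $S$ and $\hat S$ be positive survival functions. If $q_t[S]=q_t[\hat S]$ almost everywhere on $(0,1)$ for almost every $t$, then $S=\hat S$.*

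We prove it in Appendix B.

### *3.2 A common threshold dominates*

Let $\eta_1,\dots,\eta_n$ be independent and uniform on $(0,1)$. For nonnegative functions $q_i$ on $(0,1)$, set

$$K(q_1,\dots,q_n):=\mathbb E\,\tilde f(q_1(\eta_1),\dots,q_n(\eta_n)),\qquad K(q):=K(q,\dots,q).$$

The function $\tilde f$ is convex and even in each coordinate, so it is nondecreasing in each coordinate on $[0,\infty)^n$. Thus $K$ is convex, nondecreasing, and invariant under $\Gamma$. For a survival function $G$, define

$$V_t[G]:=K\big(q_t[G^{1/n}]\big),\qquad Q(G):=\int_0^\infty G(t)V_t[G]\,\mathrm dt,\tag{6}$$

with $V_t[G]:=0$ if $G(t)=0$. We have $V_t[G]\le\mu(t):=\mathbb Ef(w(t))$, where $\mu$ is finite and nondecreasing with $\mu(0+)=0$.

**Theorem 7** *Let $\tau_i$ be a positive stopping time of $w_i$ with survival function $S_i$, $i=1,\dots,n$. Suppose that $T=\min_i\tau_i$ is almost surely finite, with survival function $G$. Let $b$ be a threshold with survival function $G^{1/n}$, and let $T_b:=\min_i\tau_b(w_i)$. Then $T_b$ has the same distribution as $T$, and*

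$$\mathbb E[f(z+w(t));T>t]\ \ge\ \mathbb E[f(w(t));T_b>t]\ =\ G(t)V_t[G]\tag{7}$$

*for all $t>0$ and $z\in\mathbb R^n$. If $\tilde f$ is strictly convex, $G$ is positive, and the $S_i$ are not all equal, the inequality is strict on a set of times of positive measure.*

**PROOF.** By independence, $\mathbb P(T_b>t)=G(t)=\prod_iS_i(t)$. We may assume $G(t)>0$. Given $T_b>t$, the $w_i(t)$ are independent and symmetric, and their absolute values have quantile function $q_t[G^{1/n}]$. This gives the equality in (7).

Given $T>t$, the variables $X_i=z_i+w_i(t)$ are independent, with densities $g_i$. Let $X_i^*$ be independent with densities $g_i^*$. A sublevel set $\{f\le c\}$ with $c>0$ is closed, convex, and symmetric. It is therefore a countable intersection of slabs $\{|a^\top x|\le\beta\}$. Apply the rearrangement inequality to the $g_i$ and the indicators of finitely many slabs, and pass to the limit. This yields $\mathbb P(f(X)\le c)\le\mathbb P(f(X^*)\le c)$, so

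$$\mathbb Ef(X)\ge\mathbb Ef(X^*)=\mathbb E\tilde f(|X_1^*|,\dots,|X_n^*|).$$

The probability $\mathbb P(|X_i^*|\le r)$ is the largest mass that $g_i$ gives to a set of measure $2r$. By Lemma 4, it is at most $F_t[S_i](r)/S_i(t)$. With $q_i:=q_t[S_i]$, we obtain

$$\mathbb Ef(X)\ge K(q_1,\dots,q_n)=\frac1{|\Gamma|}\sum_{\pi\in\Gamma}K(q_{\pi(1)},\dots,q_{\pi(n)})\ge K\Big(\frac1n\sum_iq_i\Big)\ge V_t[G].$$

The second inequality uses convexity and transitivity, as in the usual symmetrization of convex teams [18]. The third is Lemma 5 with $\alpha_i=1/n$.

If $\tilde f$ is strictly convex, equality forces $q_1=\dots=q_n$ almost everywhere. The last assertion thus follows from Lemma 6. ∎

**Remark 8** *Theorem 7 does not follow from symmetry alone. Consider one step of noise $\pm1$ with equal probabilities, $f=(x_1-x_2)^2$, and a probability $1/2$ of no event. If agent 1 triggers on $-1$ and agent 2 never triggers, the conditional cost with the best offset $z$ is 1. Under identical, independently randomized rules, each agent is silent with probability $2^{-1/2}$. Either sign then has conditional probability at most $2^{-1/2}$, and the conditional cost is at least $4(\sqrt2-1)>1$.*

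### *3.3 The design problem is convex*

**Theorem 9** *For every $t>0$, the map $G\mapsto G(t)V_t[G]$ is convex on the set of survival functions. In particular, $Q$ is convex.*

**PROOF.** Let $G=(1-\varepsilon)G_0+\varepsilon G_1$ with $\varepsilon\in(0,1)$. The claim is trivial if $G(t)=0$. Otherwise, put

$$\alpha_0=\frac{(1-\varepsilon)G_0(t)}{G(t)},\qquad\alpha_1=\frac{\varepsilon G_1(t)}{G(t)},$$

and omit any index with $\alpha_j=0$. For $s\le t$, the inequality of arithmetic and geometric means gives

$$\frac{G(s)}{G(t)}\ge\sum_j\alpha_j\frac{G_j(s)}{G_j(t)}\ge\prod_j\Big(\frac{G_j(s)}{G_j(t)}\Big)^{\alpha_j}.$$

Taking $n$th roots and applying Lemma 5 yields

$$q_t[G^{1/n}]\le\sum_j\alpha_j\,q_t[G_j^{1/n}].\tag{8}$$

Since $K$ is nondecreasing and convex, $V_t[G]\le\sum_j\alpha_jV_t[G_j]$. Multiplying by $G(t)$ completes the proof. ∎

**Remark 10** *Theorems 7 and 9 carry over to identical scalar agents $\mathrm dx_i=(ax_i+u_i)\,\mathrm dt+\mathrm dv_i$ with any $a\in\mathbb R$. Their noise response is $e^{at}w_i(\int_0^te^{-2as}\,\mathrm ds)$, so it suffices to change time deterministically and to replace $f$ by $f(e^{at}\,\cdot)$.*

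For a mean inter-event time $\theta>0$, we arrive at the convex program

$$Q^\star(\theta):=\inf\Big\{Q(G) : G\text{ a survival function},\ \int_0^\infty G(t)\,\mathrm dt=\theta\Big\}.\tag{9}$$

**Proposition 11** *Program (9) has a minimizer, and every minimizer is positive on $[0,\infty)$. There are $\lambda>0$ and $\kappa\ge0$ with $Q^\star(\theta)=\lambda\theta-\kappa$ such that every integrable survival function satisfies*

$$Q(G)\ge\lambda\int_0^\infty G(t)\,\mathrm dt-\kappa.\tag{10}$$

The proof is given in Appendix C. We can now state our main result.

**Theorem 12** *Consider agents (1) in scenario $m=n$ under Assumption 2. The minimum of $J$ over all decentralized schemes with rate at most $1/\theta$ is $Q^\star(\theta)/\theta$. For every minimizer $G$ of the convex program (9), it is attained by the common-threshold scheme whose threshold has survival function $G^{1/n}$. If $\tilde f$ is strictly convex, as it is for $f(x)=x^\top Lx$, the minimizer is unique.*

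**PROOF.** The common-threshold scheme restarts at each event. By (7) and the renewal reward theorem, it has rate $1/\theta$ and cost $Q(G)/\theta$.

Now take any decentralized scheme and a horizon $M$, and condition on $\mathcal H_k$ with $t_k<M$. By the strong Markov property, $w(s)=v(t_k+s)-v(t_k)$ is a standard Wiener process. The time $\min\{\tau_i^k,M\}-t_k$ is a positive stopping time of $w_i$. Until the next event, $x(t_k+s)=z(s)+w(s)$, where $z(s)$ is determined by $\mathcal H_k$. Integrating (7) and applying (10) gives

$$\mathbb E\Big[\int_{t_k}^{\min\{t_{k+1},M\}}f(x(t))\,\mathrm dt\,\Big|\,\mathcal H_k\Big]+\kappa\ \ge\ \lambda\,\mathbb E\big[\min\{t_{k+1},M\}-t_k\,\big|\,\mathcal H_k\big].$$

We sum over all $k$ with $t_k<M$ and take expectations to get

$$\mathbb E\int_0^Mf(x(t))\,\mathrm dt\ge\lambda M-\kappa\big(\mathbb E[N(M)]+1\big).\tag{11}$$

Hence $J\ge\lambda-\kappa/\theta=Q^\star(\theta)/\theta$.

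Lastly, let $G_0$ and $G_1$ be minimizers. Their midpoint must attain equality in Theorem 9 for almost every $t$. Both weights $\alpha_j$ are positive by Proposition 11. Strict convexity of $\tilde f$ then gives $q_t[G_0^{1/n}]=q_t[G_1^{1/n}]$ almost everywhere, and Lemma 6 gives $G_0=G_1$. ∎

The resetting controller of [13,14] is therefore part of a jointly optimal design, without any symmetry assumption on the competing triggers. Shared randomness, memory, and a division of roles among the agents bring no gain.

### *3.4 Person-by-person optimality suffices*

Suppose that agents $2,\dots,n$ use a threshold $b$ with positive survival function $S$. While they are silent, agent 1 faces the running cost

$$\bar f(t,x_1):=\mathbb E\big[f(x_1,w_2(t),\dots,w_n(t))\,\big|\,\tau_b(w_j)>t\text{ for all }j\ge2\big].$$

With a multiplier $\lambda$ for the rate constraint, its best response minimizes

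$$\mathbb E\int_0^\tau S(t)^{n-1}\big(\bar f(t,w_1(t))-\lambda\big)\,\mathrm dt\tag{12}$$

over the positive stopping times $\tau$ of $w_1$ with $\mathbb E\int_0^\tau S(t)^{n-1}\,\mathrm dt<\infty$. This is an optimal stopping problem with a scalar state.

**Theorem 13** *In the setting of Theorem 12, let the threshold $b$ have survival function $S$ with $\theta=\int_0^\infty S(t)^n\,\mathrm dt<\infty$ and $Q(S^n)<\infty$. Its common-threshold scheme is optimal among all decentralized schemes with rate at most $1/\theta$ if and only if $S$ is positive and $\tau_b$ minimizes (12) for some $\lambda\in\mathbb R$.*

We prove this in Appendix D. Positivity of $S$ means that the rule has no deadline.

## 4 Consistency analysis

We now compare the optimal schemes with TTC and with each other.

### *4.1 Network-wide resets*

**Corollary 14** *In the setting of Theorem 12, the optimal scheme is strictly consistent for every $n$ and every rate.*

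**PROOF.** Periodic triggering has the survival function $G=\mathbb 1_{[0,\theta)}$. By Theorem 7, its cost is at least $Q(G)/\theta$ for every controller. By Proposition 11, this $G$ is not a minimizer of (9). ∎

### *4.2 Relating the information scenarios*

For $m$ agents and $f(x)=|x|^2$, Brownian scaling shows that $Q^\star(\theta)=m\rho_m\theta^2/2$, where

$$\rho_m:=2\min\Big\{\int_0^\infty G(t)\int_0^1q_t[G^{1/m}](\eta)^2\,\mathrm d\eta\,\mathrm dt : \int_0^\infty G(t)\,\mathrm dt=1\Big\}.\tag{13}$$

**Theorem 15** *Let $n\ge2$, let $f(x)=x^\top Lx$, and let $m$ divide $n$. In scenario $m$, the minimum of $J$ over all decentralized schemes with rate at most $R$ is*

$$J_m=\rho_m\,J_{\mathrm{TT},m},\qquad J_{\mathrm{TT},m}:=n(n-1)\frac{n}{2mR},$$

*where $J_{\mathrm{TT},m}$ is the cost of resetting all groups periodically at total rate $R$. Moreover,*

$$\frac13=\rho_1<\rho_2<\rho_3<\dots<1,\qquad\rho_m\ge\frac m{m+2},$$

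*and $J_{m'}<J_m$ whenever $m'>m$ is a multiple of $m$ that divides $n$.*

**PROOF.** Let each group run the optimal common-threshold scheme for $m$ agents with $\theta=n/(mR)$. By sign symmetry, $\mathbb E[x_ix_j]=0$ for $i\ne j$. The cost is thus $n(n-1)\rho_m\theta/2$, and periodic resets likewise give $n(n-1)\theta/2$. Appendix E proves the matching lower bound.

The bound $m/(m+2)$ is the centralized optimum [10]. For a bounded stopping time $T$ of an $m$-dimensional $w$, Itô's formula gives

$$2(m+2)\,\mathbb E\int_0^T|w|^2\,\mathrm dt=\mathbb E|w(T)|^4\ge\big(\mathbb E|w(T)|^2\big)^2=m^2(\mathbb ET)^2.$$

Monotone convergence yields $\rho_m\ge m/(m+2)$. For $m=1$, level-triggering attains equality.

Let $G$ be the minimizer for $m+1$ agents. Since $G(s)/G(t)\ge1$ for $s\le t$, Lemma 5 gives $q_t[G^{1/m}]\le q_t[G^{1/(m+1)}]$. By Lemma 6, this is strict on a set of positive measure. Hence $\rho_m<\rho_{m+1}$, and $\rho_{m+1}<1$ by Corollary 14.

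It remains to show $\rho_{m'}<(m'/m)\rho_m$. The right-hand side is at least 1 unless $(m,m')=(1,2)$. In that case, use $b\equiv1$ for two agents. Then $2\theta=\mathbb E|w(T_b)|^2>1$ and $Q=\mathbb E[w_1(T_b)^4]/3\le\theta/3$. Thus $\rho_2\le Q/\theta^2<2/3$. ∎

The trade-off found in [13] for level-triggering thus holds for the optimal schemes at every step of enlarging the groups. The cost falls, while the ratio to TTC rises toward one. For the two scenarios of [13], the additional information lowers the optimal cost by exactly the factor $n/(3\rho_n)$.

## 5 Computing the optimal rule

For $f(x)=|x|^2$, let $\Psi(G):=Q(G)/n-\int G$. Its minimum is

$$\min_{\theta>0}\big(\rho_n\theta^2/2-\theta\big)=-\frac1{2\rho_n},$$

attained at $\theta=1/\rho_n\le3$. Rescaling the minimizer gives the optimal rule for $x^\top Lx$ at any rate.

Fix an integer $\ell\ge1$ and let $h=\ell^{-1/2}$. Restrict $G$ to take values $1=\gamma_0\ge\dots\ge\gamma_{\ell-1}\ge0$ on the intervals $[kh,(k+1)h)$ and to vanish afterward. The threshold then acts only at multiples of $h$. The recursion (4) on this grid is exact, and $b(kh)$ is the smallest $r$ with $F_k(r)=\gamma_k^{1/n}$, or infinite if there is none. With $q_0:=0$, the objective becomes

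$$\Psi=h\sum_{k:\gamma_k>0}\gamma_k\Big(\int_0^1q_{kh}[G^{1/n}](\eta)^2\,\mathrm d\eta+\frac h2-1\Big).\tag{14}$$

It is convex in $(\gamma_k)_k$ by Theorem 9, and evaluating it requires only one-dimensional integrals.

**Proposition 16** *The infimum of (14) exceeds $-1/(2\rho_n)$ by at most $C\ell^{-1/2}$, where $C$ does not depend on $n$.*

**PROOF.** Let $T$ be the inter-event time of the minimizer of $\Psi$, so that $\mathbb E\int_0^Tw_1^2\,\mathrm dt=\theta/2\le3/2$. Itô's formula for $w_1^4$ and the Burkholder–Davis–Gundy and Doob inequalities bound $\mathbb ET^2$ by an absolute constant.

Round each agent's stopping time up to the grid and truncate it at $\ell h$. This raises the expected integrated cost per agent by at most $h\theta+h^2/2$. It lowers the mean inter-event time by at most $\mathbb ET^2/(\ell h)$. By Theorem 7, passing to the common threshold with the resulting distribution does not raise the cost. ∎

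## 6 Conclusions

For identical single integrators with network-wide resets and symmetric convex costs, the optimal decentralized ETC scheme follows from a convex program over the inter-event time distribution. All agents use the same threshold, and its global optimality can be verified through a scalar stopping problem. For the quadratic measure, this determines what information is worth in the two scenarios of [13] and in the group scenarios between them.

We have not obtained the optimal threshold in closed form for $n\ge2$. Our convexity proof also relies on scalar agents with independent Gaussian noise and equal roles in the cost. Whether the joint design remains convex for heterogeneous agents or higher-order dynamics is open.

## A Proof of Lemma 4

*Inequality.* We have $\mathbb P(|x+w(h)|\le r)=\int_{|x|}^\infty p_h(r,y)\,\mathrm dy$. Hence every finite measure $\nu$ on $\mathbb R$ satisfies

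$$\int_{-r}^r(\varphi_h*\nu)(x)\,\mathrm dx=\int_0^\infty p_h(r,y)\,\nu([-y,y])\,\mathrm dy.\tag{A.1}$$

Fix $\Pi$, and let $g_k$ be the density of $w(s_k)$ on $\{\tau>s_k\}$. Then $H_k(r):=\int_{-r}^rg_k^*$ is the largest mass of $g_k$ on a set of measure $2r$, and $H_k\le S(s_k)$.

Since $g_1\le\varphi_{s_1}$, identity (A.1) for the unit mass at zero gives $H_1\le F_1$. For $k\ge2$ and $h=s_k-s_{k-1}$, we have $g_k\le\varphi_h*g_{k-1}$. The rearrangement inequality and (A.1) yield

$$H_k(r)\le\int_{-r}^r\varphi_h*g_{k-1}^*=\int_0^\infty p_h(r,y)H_{k-1}(y)\,\mathrm dy.$$

By induction, $H_\ell\le F^\Pi[S]$, which proves the inequality.

*Equality.* We use the duality between reflection and absorption [19]. By Lévy's theorem, we may replace $|w|$ by $X(s):=\max_{s'\le s}(B(s)-B(s'))$ for a Wiener process $B$. Define

$$Y(s):=r+B(s)-B(t),\qquad E_s:=\{Y\ge0\text{ on }[s,t]\}.$$

Run backward from $t$, the process $Y$ is a Wiener process started at $r$. Let $\sigma$ be the largest $s\in(0,t]$ with $Y(s)\ge b(s)$, or zero if there is none. By lower semicontinuity of $b$, this is a well-defined backward stopping time. So is the largest partition point $\sigma_\Pi\le\sigma$.

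By (4), the sequence $F_k(Y(s_k))\mathbb 1_{E_{s_k}}$, $k=\ell,\dots,0$, is a submartingale. Optional stopping and $F_k\le S(s_k)$ give

$$F^\Pi[S](r)\le\mathbb E[S(\sigma_\Pi);E_{\sigma_\Pi}]\le\mathbb E[S(\sigma_\Pi);E_\sigma].$$

Choose nested partitions with vanishing mesh whose union contains all jumps of $S$ in $[0,t]$. Then $S(\sigma_\Pi)\to S(\sigma)$ pointwise, and

$$F_t[S](r)\le\mathbb E[S(\sigma);E_\sigma]=\mathbb P(E_\sigma,\ \tau_b>\sigma).$$

The equality is the backward strong Markov property: given $\sigma$ and $Y|_{[\sigma,t]}$, the path $B|_{[0,\sigma]}$ is a standard Wiener path.

On $E_\sigma\cap\{\tau_b>\sigma\}$, we have $X(\sigma)\le Y(\sigma)$. Indeed, either $\sigma=0$ and $X(0)=0$, or $X(\sigma)<b(\sigma)\le Y(\sigma)$. For $s\in[\sigma,t]$, it follows that

$$X(s)=\max\Big\{X(\sigma)+Y(s)-Y(\sigma),\ \max_{\sigma\le s'\le s}\big(Y(s)-Y(s')\big)\Big\}\le Y(s).$$

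Since $Y<b$ on $(\sigma,t]$ and $Y(t)=r$, we obtain $\tau_b>t$ and $X(t)\le r$. Thus $F_t[S](r)\le\mathbb P(X(t)\le r,\ \tau_b>t)$. ∎

## B Proof of Lemma 6

Fix $0<s_1<s_2$ and thresholds $b,\hat b$ that realize $S,\hat S$ on $[0,s_2]$. Both are positive and lower semicontinuous on $[s_1,s_2]$, so both exceed some $\delta>0$ there. Take a smooth, even $\psi\ge0$ supported in $(-\delta,\delta)$ with $\psi(0)>0$. Set $Z(t):=\mathbb E[\psi(w(t));\tau_b>t]$, and define $\hat Z$ likewise.

We have $Z>0$ because $q_t[S]\le q_t[1]$. Since $\psi(w(\tau_b))=0$ for $\tau_b\in[s_1,s_2]$, Itô's formula shows that $Z$ is Lipschitz on this interval, with

$$(\log Z)'(t)=\frac{\mathbb E[\psi''(w(t))\mid\tau_b>t]}{2\,\mathbb E[\psi(w(t))\mid\tau_b>t]}$$

almost everywhere. The right-hand side depends only on $q_t[S]$, so $Z/\hat Z$ is constant. This ratio equals $S/\hat S$ almost everywhere. Since $s_1,s_2$ are arbitrary, right-continuity gives $S/\hat S\equiv S(0)/\hat S(0)=1$. ∎

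## C Proof of Proposition 11

*Growth of $\tilde f$.* Let $e_i$ be the unit vectors. Convexity gives $\tilde f(y)\le\frac1n\sum_i\tilde f(ny_ie_i)$. If $\tilde f(ae_1)=0$ for some $a>0$, transitivity would make $\tilde f$, and hence $f$, vanish near the origin. Therefore $\tilde f(y)\ge\tilde f(y_1e_1)>0$ for $y_1\ne0$, which implies $Q(G)>0$ for every $G$. Convexity also gives $\tilde f(y)\ge\tilde f(e_1)(|y_1|-1)$.

*Existence.* Let $(G_k)$ be a minimizing sequence, with common-threshold inter-event times $T_k$. Since $Q(G_k)=\mathbb E\int_0^{T_k}\tilde f(w)\,\mathrm dt$, the quantities $\mathbb E\int_0^{T_k}|w_1|\,\mathrm dt$ are bounded. Itô's formula for $|w_1|^3$ and the Burkholder–Davis–Gundy and Doob inequalities then bound $\mathbb ET_k^{3/2}$. Hence $G_k(t)\le\min\{1,Ct^{-3/2}\}$.

By Helly's theorem, a subsequence converges at all positive continuity points to a nonincreasing, right-continuous function. Its integral is $\theta$ by dominated convergence. Write it as $c\hat G$ with $c\in(0,1]$ and a survival function $\hat G$. Put $S_k=G_k^{1/n}$ and $\hat S=\hat G^{1/n}$.

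Fix a continuity point $t>0$ with $\hat G(t)>0$, and a partition $\Pi$ of $[0,t]$. For all but countably many small $\delta>0$, the positive points of

$$\Pi_\delta=\{0,\ s_0+\delta,\ \dots,\ s_{\ell-1}+\delta,\ t\}$$

are continuity points. Let $\hat F_j$ denote the recursion (4) for $\hat S$ and $\Pi$. We have $\lim_kS_k(s_j+\delta)\le c^{1/n}\hat S(s_j)$, and the shift preserves all step lengths except the last. Induction in (4) with dominated convergence gives

$$\lim_kF^{\Pi_\delta}[S_k](r)\le c^{1/n}\min\Big\{\hat S(t),\int_0^\infty p_{t-s_{\ell-1}-\delta}(r,y)\hat F_{\ell-1}(y)\,\mathrm dy\Big\}.$$

Letting $\delta\to0$ and taking the infimum over $\Pi$ yields

$$\limsup_k\frac{F_t[S_k](r)}{S_k(t)}\le\frac{F_t[\hat S](r)}{\hat S(t)}.$$

Thus $\liminf_kq_t[S_k]\ge q_t[\hat S]$, and Fatou's lemma gives $cQ(\hat G)\le Q^\star(\theta)$.

The survival function $G(t):=\hat G(t/c)$ has integral $\theta$. By Brownian scaling, $q_t[G^{1/n}]=\sqrt c\,q_{t/c}[\hat S]\le q_{t/c}[\hat S]$. Hence $Q(G)\le cQ(\hat G)$, and $G$ is a minimizer.

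*Multipliers.* By Theorem 9, $Q^\star$ is convex on $(0,\infty)$. A supporting line at $\theta$ gives (10). Since $Q^\star(\theta')\le\theta'\mu(\theta')\to0$ as $\theta'\to0$, we have $\kappa\ge0$. Since $Q^\star(\theta)>0$, we have $\lambda>0$.

*Positivity.* By (10), a minimizer $G$ also minimizes

$$\mathcal L(G):=\int_0^\infty G(t)\big(V_t[G]-\lambda\big)\,\mathrm dt$$

over all integrable survival functions. Suppose that $d:=\inf\{t:G(t)=0\}$ is finite. Choose $h>0$ with $\mu(2h)<\lambda/2$, and then $0<\delta<\min\{h,d\}$ with $\delta\mu(d)<h\lambda/2$. Put $a:=G(d-\delta)>0$.

Let $\bar G$ equal $G$ before $d-\delta$, equal $a$ on $[d-\delta,d+h)$, and vanish afterward. Set $G_\varepsilon:=(1-\varepsilon)G+\varepsilon\bar G$. We compare the integrands of $\mathcal L(G_\varepsilon)$ and $\mathcal L(G)$. They agree before $d-\delta$ and from $d+h$ on. On $[d-\delta,d)$, Theorem 9 and $\bar G\ge G$ bound their difference by $\varepsilon a\mu(d)$.

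For $t\in[d,d+h)$, we have $G_\varepsilon(t)=\varepsilon a$. Let $\check G$ equal 1 before $d-\delta$ and $\varepsilon$ from then on. Then $G_\varepsilon(s)/G_\varepsilon(t)\ge\check G(s)/\check G(t)$ for $s\le t$, so $V_t[G_\varepsilon]\le V_t[\check G]$ by Lemma 5. The threshold for $\check G^{1/n}$ acts only at time $d-\delta$, where its value $\beta_\varepsilon$ tends to zero with $\varepsilon$. By Jensen's inequality,

$$V_t[\check G]\le\sup_{\max_i|z_i|\le\beta_\varepsilon}\mathbb Ef(z+w(2h))\ \longrightarrow\ \mu(2h)\quad(\varepsilon\to0).$$

For small $\varepsilon$, we therefore obtain

$$\mathcal L(G_\varepsilon)-\mathcal L(G)\le\varepsilon a\big(\delta\mu(d)-h\lambda/2\big)<0,$$

a contradiction. ∎

## D Proof of Theorem 13

Let $G=S^n$. Expression (12) equals $\mathbb E\int_0^T(f(w(t))-\lambda)\,\mathrm dt$, where $T$ is the minimum of $\tau$ and the other agents' triggering times.

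*Necessity.* If the scheme is optimal, $G$ minimizes (9) and is positive. Take $\lambda,\kappa$ from Proposition 11. By (7) and (10), expression (12) is at least $-\kappa$, with equality for $\tau_b$.

*Sufficiency.* Define $\mathcal L$ as in Appendix C with the given $\lambda$. Let $\bar G$ be a survival function that vanishes from some time $d$ on, and put $G_\varepsilon=(1-\varepsilon)G+\varepsilon\bar G$. For fixed $t$, abbreviate

$$q=q_t[S],\qquad\bar q=q_t[\bar G^{1/n}],\qquad\alpha=\varepsilon\bar G(t)/G_\varepsilon(t),$$

with $\bar q:=q$ if $\bar G(t)=0$.

Let agent 1 alone switch to a threshold with survival function $G_\varepsilon^{1/n}$. By (8), its value of (12) is at most

$$D(\varepsilon):=\int_0^\infty G\Big(1+\varepsilon\frac{\bar G-G}{G}\Big)^{1/n}\Big(K\big(q+\alpha(\bar q-q),q,\dots,q\big)-\lambda\Big)\,\mathrm dt.$$

Since $D(0)$ is the value for $\tau_b$, we have $D(\varepsilon)\ge D(0)$.

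We may differentiate under the integral at $\varepsilon=0+$. For $t\ge d$, the integrand is $(1-\varepsilon)^{1/n}$ times a fixed integrable function. For $t<d$, the ratio $\bar G/G$ is bounded and $q,\bar q\le q_d[1]$. The local Lipschitz constants of the convex function $\tilde f$ grow at most polynomially, so the difference quotients are bounded there.

Let $y_i=q(\eta_i)$ and $\bar y_i=\bar q(\eta_i)$. Since $y$ has a density, $\tilde f$ is almost surely differentiable at $y$. The derivative of the $K$-term with respect to $\alpha$ at zero is therefore

$$\mathbb E\big[\partial_1\tilde f(y)(\bar y_1-y_1)\big]=\frac1n\mathbb E\big[\nabla\tilde f(y)^\top(\bar y-y)\big]\le\frac{K(\bar q)-K(q)}n,$$

by transitivity and convexity. Consequently,

$$0\le nD'(0+)\le\int_0^\infty\Big[(\bar G-G)\big(K(q)-\lambda\big)+\bar G\big(K(\bar q)-K(q)\big)\Big]\mathrm dt=\mathcal L(\bar G)-\mathcal L(G).$$

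For a general integrable $\bar G$, apply this to $\bar G\mathbb 1_{[0,d)}$ and let $d\to\infty$. Thus $G$ minimizes $\mathcal L$ and hence (9). Theorem 12 completes the proof. ∎

## E Proof of the lower bound in Theorem 15

Firstly, the paths $v_1,\dots,v_n$ are conditionally independent given $\mathcal H_k$. This is clear for $k=0$. Suppose it holds for $k$, and condition on $\mathcal H_k$, so that each $\tau_i^k$ is a function of $v_i$ alone. Given that $t_{k+1}=s$ and that $I$ is the set of initiators, the joint law of the paths is a product. Its factors are the law of $v_i$ given $\tau_i^k=s$ for $i\in I$, and given $\tau_i^k>s$ for $i\notin I$. The remaining new entries of $\mathcal H_{k+1}$ are functions of individual paths, and conditioning on them preserves independence.

Secondly, let $\mathcal H(t)$ be the latest record at time $t$, and let $\hat v_i(t):=\mathbb E[v_i(t)\mid\mathcal H(t)]$. Given $\mathcal H_k$, the event $\{t_{k+1}>t\}$ is a product event. The paths are thus also independent given $\mathcal H(t)$. Since $U(t)$ is determined by $\mathcal H(t)$,

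$$\mathbb E[x(t)^\top Lx(t)]=\sum_{i<j}\mathbb E\big(x_i(t)-x_j(t)\big)^2\ge(n-1)\sum_i\mathbb E\big(v_i(t)-\hat v_i(t)\big)^2.\tag{E.1}$$

Thirdly, fix a group and add the entire noise paths of all other agents to the seed $\xi$. After an event of this group, the subsequent records can be computed from the enlarged seed and the group's past for as long as the group stays silent. Along this computed sequence, each member's triggering time is a stopping time of its own noise. The group's events and the inputs $U_i=-\hat v_i$ therefore form a decentralized scheme for $m$ agents with network-wide resets.

Apply (11) to this scheme with $f(x)=|x|^2$ and $\theta=n/(mR)$, for which $\lambda=m\rho_m\theta$ and $\kappa=m\rho_m\theta^2/2$. Summing over the $n/m$ groups and using (E.1) gives

$$J\ge(n-1)\Big(\frac nm\lambda-\kappa R\Big)=n(n-1)\frac{\rho_m\theta}2=J_m.\qquad∎$$
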